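\documentclass[draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\PPi}{\bm{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\proofnote}[1]{{\normalfont Proof: Appendix~\ref{#1}.}}

\begin{document}

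\title{Global Linear Convergence of\\ Distributionally Robust K-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributionally robust $K$-means chooses centroids against the least favorable distribution in a Wasserstein-2 ball. Malik, Kargin and Hassibi proved that their alternating algorithm for this problem converges linearly when it starts near a local minimizer that satisfies four non-degeneracy conditions. We remove both requirements. For every dataset outside the zero set of a nonzero polynomial, the algorithm converges linearly from every initialization. Moreover, at most $C\log(2/\eps)$ of its steps are longer than $\eps$, where $C$ does not depend on the initialization. On the remaining datasets the centroids still converge, and an example with eight points in the plane shows that the rate can then be sublinear. These results hold when the dual parameter is fixed. They also hold when it is optimized, provided that it stays away from its boundary, which is automatic when the affine span of the data has dimension at least $K$.
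\end{abstract}

\begin{IEEEkeywords}
Clustering, distributionally robust optimization, alternating minimization, error bounds, linear convergence.
\end{IEEEkeywords}

\section{Introduction}

The convergence of Lloyd's algorithm \cite{lloyd} rests on a counting argument: a finite dataset has finitely many partitions. This argument is lost once points may be shared between clusters. Such sharing occurs in the distributionally robust (DR) $K$-means problem of Malik, Kargin and Hassibi \cite{mkh}, where an adversary may move the data within a Wasserstein-2 budget. Using the duality theory of \cite{gao}, they obtained a Lloyd-type algorithm with soft assignments. It comes in two versions, according to whether a dual parameter $\gamma>1$ is fixed or optimized.

For an arbitrary initialization, \cite{mkh} proves that the objective does not increase. Its main guarantee \cite[Theorems IV.2 and IV.5]{mkh} is a linear rate for initializations sufficiently close to a local minimizer at which
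(H1) no cluster is empty,
(H2) the centroids sharing any one point are affinely independent,
(H3) strict complementarity holds, and
(H4) the Hessian is positive definite.
When $\gamma$ is optimized, (H4) is also imposed on the inner problem. These results leave open whether a run ever reaches such a neighborhood, and even whether its centroids converge. To our knowledge they are the best available for this algorithm. The later work \cite{bayati} on distribution shifts in clustering addresses a different question, the certification of a given clustering.

Related iterations have been studied in several settings. For fixed $\gamma$, the objective is a penalized form of the K-Deep Simplex program of Tasissa et al.\ \cite{kds}, who analyze its two subproblems. Local linear convergence of a low-temperature soft $K$-means is proved in \cite{rbf}, and rates for mean shift are expressed through a \L{}ojasiewicz exponent in \cite{meanshift}. The general convergence theory based on the \L{}ojasiewicz inequality \cite{bdl,ab,xuyin} needs a decrease proportional to the squared step, which usually comes from proximal terms or uniformly strongly convex blocks. Neither is available here, because assignments need not be unique and the mass of a cluster is not bounded below. To give a linear rate, that theory also needs the exponent $1/2$. The composition rules of Li and Pong \cite{lipong} and of Josz and Ouyang \cite{josz} transfer this exponent under rank conditions, and \cite{josz} obtains it at the global minima of certain models for almost all data. Drusvyatskiy, Ioffe and Lewis \cite{dil} show that a semialgebraic function has finitely many, well-behaved critical points once a generic linear term in \emph{all} variables is added. Perturbing the data is weaker than this: for $K\ge2$, every dataset has a continuum of stationary configurations.

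\subsection{Contributions and Organization}
Our main result is Theorem~\ref{thm:main}. For generic data, the algorithm of \cite{mkh} converges linearly from every initialization and under every tie-breaking rule. Its step length falls below $\eps$ within $O(\log(1/\eps))$ iterations, uniformly over initializations. None of (H1)--(H4) is assumed. Three further results complete the picture.
\begin{itemize}
\item The centroids converge for every dataset (Theorem~\ref{thm:all}).
\item The local theorems of \cite{mkh} hold with (H1)--(H4) replaced by a single weaker condition (Theorem~\ref{thm:local}).
\item The restriction to generic data in Theorem~\ref{thm:main} cannot be removed (Theorem~\ref{thm:slow}).
\end{itemize}
The idea is to measure the distance to stationarity through the adversary's points, since the centroids and assignments may be degenerate. We show that these points generically obey an error bound, and that they control both the objective and the motion of clusters of arbitrarily small mass.

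Section~\ref{sec:setup} recalls the problem and the algorithm. Section~\ref{sec:eb} develops the error bound, Section~\ref{sec:conv} states the convergence guarantees, and Section~\ref{sec:example} gives the example. All proofs are in the appendices.

\paragraph{Notation} We write $[K]=\{1,\dots,K\}$, and $\Delta_K$ for the probability simplex in $\R^K$. Matrices are bold and carry the Frobenius norm and inner product. The columns of $\X$, $\Z$ and $\M$ are $x_n$, $z_n$ and $\mu_k$. The entries of $\PPi$ are $\pi_{kn}$, and $\supp\PPi=\{(k,n):\pi_{kn}\ne0\}$. Within proofs, $C$ and $c$ are positive constants that may change from line to line.

\section{Problem Setup}\label{sec:setup}

\subsection{The Robust Objective}
Fix positive integers $d,N,K$, a radius $r>0$ and a number $\gamma_0>1$. A dataset is a matrix $\X\in\R^{d\times N}$. Let $\Gamma$ be one of the three sets
\[
\{\gamma_0\},\qquad (1,\infty),\qquad [\gamma_0,\infty).
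\]
A \emph{state} is a triple $w=(\M,\PPi,\gamma)\in\R^{d\times K}\times\Delta_K^N\times\Gamma$. Define
\begin{equation}\label{eq:J}
J(w)\defeq N\gamma r^2+\sum_{k,n}\pi_{kn}\norm{x_n-\mu_k}^2+\frac{\norm{\X-\M\PPi}^2}{\gamma-1},
\qquad
F(\M)\defeq\inf_{\PPi\in\Delta_K^N,\ \gamma\in\Gamma}J(\M,\PPi,\gamma).
\end{equation}
For $\Gamma=\{\gamma_0\}$, the function $F/N$ is the fixed-parameter objective $F_{\gamma_0}$ of \cite{mkh}, up to an additive constant. For $\Gamma=(1,\infty)$, it is the worst-case risk \cite[Theorem III.2 and Lemma III.3]{mkh}:
\[
\frac{F(\M)}{N}=\sup\Big\{\mathbb{E}_{x\sim\mathbb{P}}\Big[\min_k\norm{x-\mu_k}^2\Big]\ :\ \mathsf{W}_2\Big(\mathbb{P},\frac1N\sum_n\delta_{x_n}\Big)\le r\Big\}.
\]
The third choice of $\Gamma$ is a safeguarded version of the second. Its value $F/N$ exceeds the worst-case risk by at most $(\gamma_0-1)r^2$.

\begin{definition}[Generic Datasets]
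A property holds for \emph{generic} $\X$ if there is a nonzero polynomial $P$ on $\R^{d\times N}$, depending only on $(d,N,K,r,\Gamma)$, such that the property holds whenever $P(\X)\neq0$.
\end{definition}
Such a property holds on an open dense set, and with probability one if the data have a joint density.

\subsection{The Algorithm}
The \emph{mass} of cluster $k$ is $s_k\defeq\sum_n\pi_{kn}$. Algorithm~\ref{alg} is Algorithm~1 of \cite{mkh} when $\Gamma=\{\gamma_0\}$, and Algorithm~2 of \cite{mkh} when $\Gamma=(1,\infty)$. We omit the stopping test. The centroid step determines $\mu_k$ uniquely if $s_k>0$, and we leave the other centroids in place.

\begin{algorithm}[ht]
\caption{DR-$K$-Means \cite{mkh}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries input:} dataset $\X$, any $\M^{(0)}\in\R^{d\times K}$
\FOR{$t=0,1,2,\dots$}
\STATE let $(\PPi^{(t)},\gamma^{(t)})$ be any minimizer of $J(\M^{(t)},\cdot,\cdot)$ over $\Delta_K^N\times\Gamma$
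\STATE let $\M^{(t+1)}$ minimize $J(\cdot,\PPi^{(t)},\gamma^{(t)})$, with $\mu_k^{(t+1)}=\mu_k^{(t)}$ if $s_k^{(t)}=0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Run]
A \emph{run} is a sequence $w^{(t)}=(\M^{(t)},\PPi^{(t)},\gamma^{(t)})$ generated by Algorithm~\ref{alg} with $\gamma^{(t)}\ge\gamma_0$ for all $t$.
\end{definition}

\begin{remark}\label{rem:gamma}
The condition $\gamma^{(t)}\ge\gamma_0$ matters only for $\Gamma=(1,\infty)$, where $\gamma_0$ may be taken as close to $1$ as we like. In that case the best $\gamma$ for given $(\M,\PPi)$ is $1+\norm{\X-\M\PPi}/(r\sqrt N)$. Suppose that the affine span of the data has dimension at least $K$, as it does for generic $\X$ when $K\le\min\{d,N-1\}$. The columns of $\M\PPi$ lie in an affine subspace of dimension at most $K-1$. Hence $\norm{\X-\M\PPi}$ is at least the $K$th singular value $\varsigma>0$ of the centered data matrix. The inner minimum is then attained, and \emph{every} initialization produces a run with $\gamma_0=1+\varsigma/(r\sqrt N)$. For larger $K$, some condition is needed even to define the iteration, since the infimum over $\gamma>1$ may not be attained.
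\end{remark}

\section{Error Bounds for DR-Clusters}\label{sec:eb}

Following \cite{mkh}, attach to each state its \emph{worst-case points}, the columns of
\[
\Z=\Z(w)\defeq\X+\frac{\X-\M\PPi}{\gamma-1}.
\]
We also use the squared distances $a_n$, the unused budget $\lambda$ and the \emph{residual} $\sigma\geq0$, given by
\[
a_n\defeq\min_k\norm{z_n-\mu_k}^2,\qquad
\lambda\defeq Nr^2-\norm{\Z-\X}^2,\qquad
\sigma(w)^2\defeq\sum_{k:\,s_k>0}s_k\norm{\mu_k-\bar z_k}^2,
\]
where $\bar z_k\defeq s_k^{-1}\sum_n\pi_{kn}z_n$. The residual is continuous, also where a mass vanishes, because $\bar z_k\in\conv\{z_n\}$. Let $\mathcal T(w)\defeq\{(k,n):\norm{z_n-\mu_k}^2=a_n\}$ be the set of nearest-neighbor pairs. Quantities attached to a state inherit its decoration, as in $\Z^\star=\Z(w^\star)$.

\begin{definition}[Consistent and Stationary States]
A state $w$ is \emph{consistent} if $J(w)=F(\M)$. It is \emph{stationary} if, in addition, $\sigma(w)=0$.
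\end{definition}

Every $w^{(t)}$ is consistent. The next lemma restates the saddle-point structure found in \cite[Lemma III.3]{mkh}. It shows that stationarity amounts to the necessary optimality conditions of \cite[Theorem III.4]{mkh}.

\begin{lemma}[Saddle Form]\label{lem:saddle}
Let $L(w;\Z')\defeq\sum_{k,n}\pi_{kn}\norm{z'_n-\mu_k}^2+\gamma(Nr^2-\norm{\Z'-\X}^2)$. For all states $w$ and all $\Z'\in\R^{d\times N}$,
\begin{gather}
J(w)=L(w;\Z')+(\gamma-1)\norm{\Z'-\Z}^2,\label{eq:saddle}\\
\nabla_{\mu_k}J=2\sum_n\pi_{kn}(\mu_k-z_n),\qquad \norm{\nabla_\M J}\le2\sqrt N\sigma(w),\qquad \nabla_\X J=2\gamma(\Z-\X).\label{eq:grad}
\end{gather}
Moreover, $w$ is consistent if and only if
\begin{equation}\label{eq:consistent}
\supp\PPi\subseteq\mathcal T(w)\qquad\text{and}\qquad(\gamma'-\gamma)\lambda\ge0\quad\text{for all }\gamma'\in\Gamma.
\end{equation}
\proofnote{app:saddle}
\end{lemma}

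Near a stationary state, the objective can be bounded from both sides without reference to $\M-\M^\star$ or $\PPi-\PPi^\star$.

\begin{lemma}[Value Gap]\label{lem:gap}
Let $\X$ be arbitrary and let $w^\star$ be stationary. Every consistent $w$ sufficiently close to $w^\star$ satisfies
\begin{gather}
|J(w)-J(w^\star)|\le2\sigma(w)^2+(\gamma^\star+2)\norm{\Z-\Z^\star}^2,\label{eq:gap}\\
\norm{\nabla_\X J(w)-\nabla_\X J(w^\star)}\ge2\norm{\Z-\Z^\star}.\label{eq:expand}
\end{gather}
\proofnote{app:gap}
\end{lemma}

This suggests an error bound in the spirit of Luo and Tseng \cite{luotseng}, imposed on the worst-case points alone.

\begin{definition}[Regular States]
A stationary state $w^\star$ is \emph{regular} if there is a constant $C$ such that $\norm{\Z-\Z^\star}\le C\sigma(w)$ for all consistent $w$ sufficiently close to $w^\star$.
\end{definition}

\begin{theorem}[Generic Error Bound]\label{thm:eb}
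For generic $\X$, every stationary state is regular. \proofnote{app:eb}
\end{theorem}

The theorem covers saddle points, empty clusters, coincident centroids and points where $F$ is not differentiable. A global result needs this generality, because we have no control over which stationary states a run approaches.

At strict local minimizers more is true. It is argued in \cite[Remark F.2]{mkh} that (H4) is generic because $\det\nabla^2F$ should vanish only on a null set of centroids. This does not settle the matter, since the strict minimizers themselves form a null set. The following result, which is not needed in the sequel, proves genericity with respect to the data.

\begin{theorem}[Generic Non-Degeneracy]\label{thm:nondeg}
Let $\Gamma=\{\gamma_0\}$. For generic $\X$, every strict local minimizer $\M$ of $F$ has a unique optimal assignment $\PPi$ and satisfies (H1)--(H4). That is, all $s_k$ are positive, each family $\{\mu_k:\pi_{kn}>0\}$ is affinely independent, $\supp\PPi=\mathcal T(w)$, and $\nabla^2F(\M)\succ0$. \proofnote{app:nondeg}
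\end{theorem}

\section{Convergence Guarantees for DR-K-Means}\label{sec:conv}

Throughout, $D_t\defeq F(\M^{(t)})-F(\M^{(t+1)})\ge0$ is the decrease at step $t$ of a run.

\subsection{Arbitrary Datasets}
Moving a centroid of small mass barely changes $J$ during the centroid step. However, a long move forces a gain in the \emph{next} assignment step. This gives a bound on the step length in which the masses do not appear.

\begin{lemma}[One Step]\label{lem:step}
For every $\X$ and $B>0$ there is a constant $C$ such that, in any run and at any time with $\norm{\M^{(t)}}\le B$,
\begin{gather}
D_t\ge(1-1/\gamma_0)\,\sigma(w^{(t)})^2,\label{eq:decrease}\\
\norm{\Z^{(t+1)}-\Z^{(t)}}+\max_n|a_n^{(t+1)}-a_n^{(t)}|+\norm{\M^{(t+1)}-\M^{(t)}}^2\le C\sqrt{D_t}.\label{eq:step}
\end{gather}
\proofnote{app:step}
\end{lemma}

\begin{theorem}[Convergence of the Centroids]\label{thm:all}
For every $\X$ and every run, $\M^{(t)}$ and $\Z^{(t)}$ converge to limits $\M^\infty$ and $\Z^\infty$. Every limit point of $(w^{(t)})$ is stationary, and $F(\M^{(t)})-F(\M^\infty)=O(t^{-\alpha})$ for some $\alpha>1$. \proofnote{app:all}
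\end{theorem}

A sublinear rate near degenerate minimizers was anticipated in a comment in \cite[Appendix F]{mkh}.

\subsection{Generic Datasets}
We now state the main result.

\begin{theorem}[Global Linear Convergence]\label{thm:main}
For generic $\X$ there are a nonempty finite set $\mathcal V\subset\R$ and constants $\rho\in(0,1)$, $\eta>0$ and $C$ such that every run, whatever its initialization and tie-breaking, has the following properties.
\begin{enumerate}
\item[(i)] $D_t\ge(1-\rho)\dist\big(F(\M^{(t)}),\mathcal V\big)$ for all $t\ge1$.
\item[(ii)] $F(\M^\infty)\in\mathcal V$, and as soon as $t\ge1$ and $F(\M^{(t)})-F(\M^\infty)\le\eta$,
\[
F(\M^{(t+1)})-F(\M^\infty)\le\rho\,\big(F(\M^{(t)})-F(\M^\infty)\big).
\]
Moreover, $\norm{\M^{(t)}-\M^\infty}=O(\rho^{t/4})$ and $\norm{\Z^{(t)}-\Z^\infty}=O(\rho^{t/2})$.
\item[(iii)] For every $\eps\in(0,1]$,
\[
\#\big\{t\ge0:\ \norm{\M^{(t+1)}-\M^{(t)}}>\eps\ \text{ or }\ D_t>\eps\big\}\le C\log(2/\eps).
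\]
\end{enumerate}
\proofnote{app:main}
\end{theorem}

The objects $\mathcal V,\rho,\eta,C$ depend only on $(\X,K,r,\Gamma,\gamma_0)$. The constants hidden in the $O(\cdot)$ terms of (ii) may depend on the run, which can linger near a saddle point before moving on. Part (iii) has no such dependence. In particular, a stopping test on the step length with tolerance $\eps$ is met within $C\log(2/\eps)+1$ iterations from every starting point, including every $K$-means++ seeding.

\subsection{The Local Rate Revisited}
The same estimates give the conclusion of \cite{mkh} in its original form.

\begin{theorem}[Local Linear Convergence]\label{thm:local}
Let $\X$ be arbitrary and let $\M^\star$ be a local minimizer of $F$, not necessarily strict. Suppose that every stationary state with centroids $\M^\star$ is regular. Then there are $\delta>0$ and $\rho\in(0,1)$ such that every run with $\norm{\M^{(0)}-\M^\star}\le\delta$ satisfies
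\[
F(\M^{(t)})-F(\M^\star)\le\rho^t\big(F(\M^{(0)})-F(\M^\star)\big)\qquad\text{for all }t\ge0.
\]
\proofnote{app:local}
\end{theorem}

This contains \cite[Theorems IV.2 and IV.5]{mkh}. Under their hypotheses, the inner minimizer is unique and is a smooth function of $\M$ near $\M^\star$ \cite[Appendices F and H]{mkh}. Then $\nabla F=\nabla_\M J$ at consistent states, and (H4) gives
\[
\norm{\Z-\Z^\star}\le C\norm{\M-\M^\star}\le C'\norm{\nabla F(\M)}\le C''\sigma(w).
\]
For generic $\X$, Theorem~\ref{thm:local} applies to every local minimizer.

\section{A Dataset with Sublinear Convergence}\label{sec:example}

Let $\Gamma=\{\gamma\}$ for any $\gamma>1$. Choose an integer $p>\gamma-1$ and set
\[
\kappa\defeq\frac{\gamma}{\gamma-1},\qquad b\defeq\frac1{p\kappa},\qquad h\defeq\sqrt{\frac{p(1+b)}{\gamma}}.
\]
Consider the planar dataset consisting of $2p$ copies of the origin, $p$ copies of each of $(\pm(2+b),0)$, and the four points $(\pm1,\pm h)$. For $\gamma=3/2$ and $p=1$ these are eight points: the origin twice, $(\pm\frac73,0)$ and $(\pm1,\pm\frac{\sqrt8}{3})$.

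\begin{theorem}[Genericity Is Necessary]\label{thm:slow}
For this dataset and $K=3$, the centroids $\mu_1^\star=(-2,0)$, $\mu_2^\star=(0,0)$, $\mu_3^\star=(2,0)$ form a strict local minimizer $\M^\star$ of $F$ that satisfies (H1)--(H3). For every $\M^{(0)}$ in a nonempty open set, the run converges to $\M^\star$ and there is $c>0$ such that
\[
\norm{\M^{(t)}-\M^\star}\ge c\,t^{-1/2},\qquad F(\M^{(t)})-F(\M^\star)\ge c\,t^{-2}\qquad\text{for all }t\ge1.
\]
\proofnote{app:slow}
\end{theorem}

The mechanism is geometric. Near $\M^\star$ the objective splits into a left part and a right part. The minimizers of each part confine $\mu_2$ to a circle, and the two circles are tangent at the origin.

\section{Conclusion}
DR-$K$-means converges on every dataset, and on generic datasets it does so linearly from every initialization. When $\gamma$ is optimized over all of $(1,\infty)$, these statements are subject to the condition discussed in Remark~\ref{rem:gamma}. Two limitations remain. Our constants come from compactness, so we have no bound on their growth with $N$, $d$ and $K$. Also, the limit of a run is stationary but need not be a local minimizer, and we do not know whether random initialization avoids saddle points.

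\appendices

\section{Proof of Lemma~\ref{lem:saddle}}\label{app:saddle}
Since the columns of $\PPi$ sum to one, $L(w;\cdot)$ is quadratic with leading term $-(\gamma-1)\norm{\Z'}^2$. Its gradient $2(\Z'-\M\PPi)-2\gamma(\Z'-\X)$ vanishes at $\Z'=\Z$. Hence the right side of \eqref{eq:saddle} does not depend on $\Z'$. At $\Z'=\X$ it equals $J(w)$.

Now freeze $\Z'$ at the value $\Z(w)$. The last term of \eqref{eq:saddle} then vanishes to second order, so $J$ and $L(\cdot;\Z')$ have the same first derivatives at $w$, both in the state and in $\X$. Together with $s_k\le N$, this gives \eqref{eq:grad}.

Finally, $J=\max_{\Z'}L(\cdot;\Z')$ is convex in $(\PPi,\gamma)$, because $L$ is affine in these variables. Thus $w$ is consistent exactly when $(\PPi,\gamma)$ minimizes the linearization
$(\PPi',\gamma')\mapsto\sum_{k,n}\pi'_{kn}\norm{z_n-\mu_k}^2+\gamma'\lambda$ over $\Delta_K^N\times\Gamma$. This is \eqref{eq:consistent}. \qed

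\medskip
We will repeatedly use the following identity. If $s_k>0$ and $\bar z'_k=s_k^{-1}\sum_n\pi_{kn}z_n'$, then for all $\mu\in\R^d$,
\begin{equation}\label{eq:var}
\sum_n\pi_{kn}\norm{z_n'-\mu}^2=\sum_n\pi_{kn}\norm{z'_n-\bar z'_k}^2+s_k\norm{\mu-\bar z'_k}^2.
\end{equation}

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\paragraph{Step 1: The two states can exchange their inner variables}
Let $w$ be consistent and close to $w^\star$. By continuity and \eqref{eq:consistent},
\begin{equation}\label{eq:chain}
\supp\PPi^\star\subseteq\supp\PPi\subseteq\mathcal T(w)\subseteq\mathcal T(w^\star).
\end{equation}
If $\gamma\ne\gamma^\star$, then $\gamma$ is an interior point of $\Gamma$, so $\lambda=0$. If $\lambda^\star\neq0$, then $\lambda\ne0$ by continuity. Therefore
\begin{equation}\label{eq:dichotomy}
\gamma=\gamma^\star\qquad\text{or}\qquad\lambda=\lambda^\star=0.
\end{equation}
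A consistent state has $J(w)=L(w;\Z)=\sum_na_n+\gamma\lambda$. So \eqref{eq:chain} and \eqref{eq:dichotomy} give
\begin{equation}\label{eq:exchange}
L(\M^\star,\PPi,\gamma;\Z^\star)=J(w^\star),\qquad L(\M,\PPi^\star,\gamma^\star;\Z)=J(w).
\end{equation}

\paragraph{Step 2: Proof of \eqref{eq:gap}}
For $s_k>0$, let $\bar z_k'=s_k^{-1}\sum_n\pi_{kn}z_n^\star$. By \eqref{eq:saddle}, the first identity in \eqref{eq:exchange}, and \eqref{eq:var},
\begin{align*}
J(w)-J(w^\star)&=\sum_{k,n}\pi_{kn}\big(\norm{z_n^\star-\mu_k}^2-\norm{z^\star_n-\mu^\star_k}^2\big)+(\gamma-1)\norm{\Z-\Z^\star}^2\\
&\le\sum_{k:\,s_k>0}s_k\norm{\mu_k-\bar z_k'}^2+(\gamma-1)\norm{\Z-\Z^\star}^2.
\end{align*}
Jensen's inequality gives $\sum_ks_k\norm{\bar z_k-\bar z_k'}^2\le\norm{\Z-\Z^\star}^2$. Hence
\[
J(w)-J(w^\star)\le2\sigma(w)^2+(\gamma+1)\norm{\Z-\Z^\star}^2.
\]
The second identity in \eqref{eq:exchange} allows the same computation with the two states interchanged. Since $\sigma(w^\star)=0$, it yields $J(w^\star)-J(w)\le(\gamma^\star+1)\norm{\Z-\Z^\star}^2$. For $\gamma\le\gamma^\star+1$ we obtain \eqref{eq:gap}.

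\paragraph{Step 3: Proof of \eqref{eq:expand}}
If $\gamma=\gamma^\star$, this is immediate from \eqref{eq:grad}. Otherwise $\norm{\Z-\X}^2=\norm{\Z^\star-\X}^2=Nr^2$ by \eqref{eq:dichotomy}, and
\[
\norm{\gamma(\Z-\X)-\gamma^\star(\Z^\star-\X)}^2=(\gamma-\gamma^\star)^2Nr^2+\gamma\gamma^\star\norm{\Z-\Z^\star}^2\ge\norm{\Z-\Z^\star}^2.
\]
The claim again follows from \eqref{eq:grad}. \qed

\section{Proof of Theorem~\ref{thm:eb}}\label{app:eb}
We use the following standard facts of semialgebraic geometry \cite{bcr,vdm}.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula from semialgebraic sets and maps is semialgebraic.
\item[(S2)] A semialgebraic subset of $\R^m$ with empty interior lies in the zero set of a nonzero polynomial. In particular, it is Lebesgue null.
\item[(S3)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S4)] A semialgebraic map on an open set is $C^1$ on a dense open semialgebraic subset.
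\item[(S5)] A semialgebraic function of $\tau\in(0,\tau_0)$ either vanishes for all small $\tau$, or is asymptotic to $a\tau^q$ as $\tau\downarrow0$, with $a\neq0$ and $q\in\mathbb Q$.
\end{itemize}
The next lemma is known in stratification theory, where it underlies the strict Thom condition \cite{kp,loi}. We include a short proof.

\begin{lemma}\label{lem:logder}
Let $U\subseteq\R^m$ be open and semialgebraic, and let $g:U\times(0,1)\to\R$ be semialgebraic. For almost every $u\in U$ there is a constant $C$ such that, for all small $\tau$, the function $g$ is $C^1$ near $(u,\tau)$ and $\norm{\nabla_ug(u,\tau)}\le C|g(u,\tau)|$.
\end{lemma}
\begin{proof}
Let $\Omega$ be a dense open semialgebraic subset of $U\times(0,1)$ on which $g$ is $C^1$. Suppose that the conclusion fails at $u$. Apply (S5) along $\{u\}\times(0,1)$ to the indicator of $\Omega$, and then to $g$ and its derivatives $\partial_ig=\partial g/\partial u_i$. We find $i\in[m]$ and an integer $j\ge1$ such that one of the following alternatives holds at $(u,\tau)$ for all $\tau\in(0,1/j)$:
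\begin{enumerate}
\item[(a)] $(u,\tau)\notin\Omega$;
\item[(b)] $(u,\tau)\in\Omega$, $g=0$ and $\partial_ig\ne0$;
\item[(c)] $(u,\tau)\in\Omega$, $\tau^j\le|g|\le\tau^{-j}$ and $|\partial_ig|\ge\tau^{-1/j}|g|$.
\end{enumerate}
Each choice of $i$, $j$ and an alternative defines a semialgebraic set of points $u$. There are countably many choices, so by (S2) it suffices to show that none of these sets contains a ball. For (a), this holds because $\Omega$ is dense. For (b), it holds because a function that vanishes on a ball has zero derivative there. For (c), take a segment of length $\ell>0$ in the ball, parallel to the $i$th axis. The mean value theorem for $\log|g(\cdot,\tau)|$ on this segment gives $\ell\tau^{-1/j}\le2j\log(1/\tau)$, which is false for small $\tau$.
\end{proof}

We now prove the theorem, writing $J(w;\X)$ when the dataset varies.

\paragraph{Step 1: A family of violations}
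A stationary state $w^\star$ fails to be regular exactly when, for every $\tau\in(0,1)$, there is a consistent $w$ with
\begin{equation}\label{eq:bad}
\norm{w-w^\star}\le\tau\qquad\text{and}\qquad\sigma(w)<\tau\norm{\Z-\Z^\star}.
\end{equation}
By (S1), the set of datasets having such a state is semialgebraic. By (S2), it suffices to show that this set contains no open ball. Suppose that it contains a ball $U$. By (S3), there are semialgebraic maps $w^\star(\X)$ on $U$ and $w(\X,\tau)$ on $U\times(0,1)$ such that, for the dataset $\X$, the first state is stationary, the second is consistent, and \eqref{eq:bad} holds. Put
\[
g(\X,\tau)\defeq J(w(\X,\tau);\X)-J(w^\star(\X);\X).
\]
Fix a point $\X\in U$ at which Lemma~\ref{lem:logder} applies to $g$ and to every coordinate of $w$ and $w^\star$. The state $w(\X,\tau)$ stays bounded as $\tau\downarrow0$. Thus, for all small $\tau$, these maps are differentiable in the data and
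\begin{equation}\label{eq:derbounds}
\norm{\nabla_\X g(\X,\tau)}\le C|g(\X,\tau)|,\qquad\norm{\mathrm D_\X\M(\X,\tau)}\le C,
\end{equation}
with $C$ independent of $\tau$.

\paragraph{Step 2: Differentiation in the data}
The set $\Delta_K^N\times\Gamma$ does not depend on the data. By consistency, the function
\[
\X'\mapsto J\big(\M(\X,\tau),\PPi(\X',\tau),\gamma(\X',\tau);\X\big)
\]
is therefore minimized at $\X'=\X$. So the variation of $(\PPi,\gamma)$ contributes nothing to the chain rule for $g$. The same holds for $w^\star$, where also $\nabla_\M J(w^\star)=0$. Hence
\[
\nabla_\X g=\nabla_\X J(w)-\nabla_\X J(w^\star)+(\mathrm D_\X\M)^{\top}\nabla_\M J(w),
\]
where $\nabla_\X J$ is the partial gradient in \eqref{eq:grad}. Using \eqref{eq:expand}, \eqref{eq:derbounds} and \eqref{eq:grad}, and then \eqref{eq:gap}, we get for all small $\tau$
\[
2\norm{\Z-\Z^\star}\le C|g|+C\sigma(w)\le C'\big(\sigma(w)+\sigma(w)^2+\norm{\Z-\Z^\star}^2\big).
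\]
By \eqref{eq:bad}, $\norm{\Z-\Z^\star}$ is positive and tends to zero with $\tau$, and the right side is $o(\norm{\Z-\Z^\star})$. This is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:nondeg}}\label{app:nondeg}
Write $\beta=1/(\gamma_0-1)$ and omit $\gamma$ from the states.

\paragraph{Step 1: Properties that hold for every dataset}
Let $\M$ be a strict local minimizer of $F$, and let $\PPi$ be any optimal assignment. Since $J(\cdot,\PPi)\ge F$ with equality at $\M$, the matrix $\M$ is a strict local minimizer of $J(\cdot,\PPi)$. Thus all $s_k$ are positive and $\nabla_\M J=0$. The centroids are distinct, since merging two equal ones would give an optimal assignment with an empty cluster.

The function $J(\M,\cdot)$ is an affine function plus a strictly convex function of $\M\PPi$. So all optimal assignments have the same $\Z$. The assignment problem separates over $n$. If we replace the $n$th column of $\PPi$ by another optimal column $\bm\pi_n'$ and compare the two equations $\nabla_\M J=0$, we get $(\pi_{kn}-\pi'_{kn})(\mu_k-z_n)=0$ for all $k$. At most one centroid equals $z_n$, so the two columns differ in at most one entry. As both sum to one, they coincide. Hence $\PPi$ is unique.

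Put $S=\supp\PPi$. Let $\dot\PPi$ have zero column sums, be supported on $\mathcal T(w)$, and have at most one nonzero entry outside $S$. Then
\begin{equation}\label{eq:rigid}
\M\dot\PPi=0\quad\Longrightarrow\quad\dot\PPi=0.
\end{equation}
Indeed, one of $\PPi\pm\eps\dot\PPi$ is feasible for small $\eps>0$. It has the same $\Z$, so it is optimal by \eqref{eq:consistent}. In particular, (H2) holds.

\paragraph{Step 2: A family of degenerate minimizers}
Call $\M$ degenerate if $S\neq\mathcal T(w)$, or if the Hessian of $J$ in $(\M,\PPi)$, with $\PPi$ restricted to the face with support $S$, is not positive definite. If $\M$ is not degenerate, then $\nabla^2F(\M)$ is a Schur complement of this Hessian and is positive definite \cite[Proposition F.1]{mkh}. The datasets that have a degenerate strict local minimizer form a semialgebraic set. Suppose that it has nonempty interior. By (S2)--(S4), on some open ball there is a $C^1$ selection $w(\X)$ of degenerate strict local minimizers and their assignments, along which $S$ and $\mathcal T$ are constant.

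If $\mathcal T=S$, let $S'=S$. Otherwise let $S'$ be $S$ together with one pair from $\mathcal T\setminus S$. Let $\mathcal A$ be the affine space of pairs $(\M,\PPi)$ with unit column sums and $\supp\PPi\subseteq S'$, without sign constraints. Identity \eqref{eq:saddle} remains valid on $\mathcal A$. Since $S'\subseteq\mathcal T$, it shows that $w(\X)$ is a critical point of $J$ on $\mathcal A$. This point is also a local minimizer of $J$ on $\mathcal A$ or on a half-space of $\mathcal A$. So the Hessian $\mathcal H$ of $J$ on $\mathcal A$ is positive semidefinite there.

For a direction $v=(\dot\M,\dot\PPi)$ of $\mathcal A$, put $\Psi v=\dot\M\PPi+\M\dot\PPi$. Up to a term that depends only on $\X$,
\[
J=\beta\norm{\M\PPi}^2-2(1+\beta)\ip{\X}{\M\PPi}+\sum_ks_k\norm{\mu_k}^2.
\]
Therefore
\begin{equation}\label{eq:hess}
\tfrac12\mathcal H(v,v')=\beta\ip{\Psi v}{\Psi v'}+\sum_ks_k\ip{\dot\mu_k}{\dot\mu'_k}+\sum_{k,n}\ip{\mu_k-z_n}{\dot\pi_{kn}\dot\mu_k'+\dot\pi'_{kn}\dot\mu_k}.
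\end{equation}
Differentiating the criticality of $w(\X)$ in a direction $\dot\X$ gives
\begin{equation}\label{eq:sens}
\mathcal H\big(v,\mathrm Dw[\dot\X]\big)=2(1+\beta)\ip{\Psi v}{\dot\X}.
\end{equation}

\paragraph{Step 3: Contradiction}
Let $\mathcal W$ be the space of directions with $\supp\dot\PPi\subseteq S$. There is a direction $v\ne0$ of $\mathcal A$ with $\mathcal H(v,v')=0$ for all $v'\in\mathcal W$. If $S'\ne S$, this follows by counting dimensions, and if $S'=S$, it follows from degeneracy. Since $\mathrm Dw[\dot\X]\in\mathcal W$ for all $\dot\X$, \eqref{eq:sens} gives $\Psi v=0$. Taking $v'=(\dot\M,0)$ in \eqref{eq:hess} gives
$\sum_{k,n}\dot\pi_{kn}\ip{\mu_k-z_n}{\dot\mu_k}=-\sum_ks_k\norm{\dot\mu_k}^2$. Consequently
\[
0\le\tfrac12\mathcal H(v,v)=-\sum_ks_k\norm{\dot\mu_k}^2.
\]
So $\dot\M=0$ and $\M\dot\PPi=\Psi v=0$. Now \eqref{eq:rigid} gives $v=0$, a contradiction. The theorem follows from (S2). \qed

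\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Write $w=w^{(t)}$, $w^+=w^{(t+1)}$ and $D=D_t$. Let $\widetilde w=(\M^+,\PPi,\gamma)$ be the intermediate state, so that $J(w^+)\le J(\widetilde w)\le J(w)$. Since $\nabla_\M J(\widetilde w)=0$,
\begin{equation}\label{eq:mean}
\mu_k^+=\frac1{s_k}\sum_n\pi_{kn}\widetilde z_n\qquad\text{whenever }s_k>0.
\end{equation}
Every state satisfies
\begin{equation}\label{eq:coercive}
N\gamma r^2+(\gamma-1)\norm{\Z-\X}^2\le J(w).
\end{equation}
The value $J(w)\le J(\M,\PPi,\gamma_0)$ is bounded in terms of $B$. By \eqref{eq:coercive} and \eqref{eq:mean}, so are $D$, $\Z$, $\widetilde\Z$, $\Z^+$ and $\M^+$. Squared distances between the points involved are thus Lipschitz, with a constant depending only on $B$ and the fixed parameters.

\paragraph{Step 1: Proof of \eqref{eq:decrease}}
Let $\mathbf G$ have columns $g_k=(1-1/\gamma)(\bar z_k-\mu_k)$ if $s_k>0$, and $g_k=0$ otherwise. By Jensen's inequality, $\norm{\mathbf G\PPi}^2\le\sum_ks_k\norm{g_k}^2$. Expanding the quadratic $J(\cdot,\PPi,\gamma)$ gives
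\[
J(\M+\mathbf G,\PPi,\gamma)-J(w)\le\sum_{k:\,s_k>0}s_k\Big(2\ip{\mu_k-\bar z_k}{g_k}+\frac{\gamma}{\gamma-1}\norm{g_k}^2\Big)=-(1-1/\gamma)\sigma(w)^2.
\]
The minimizer $\M^+$ does at least as well, and $\gamma\ge\gamma_0$.

\paragraph{Step 2: The worst-case points}
Apply \eqref{eq:saddle} with $\Z'=\widetilde\Z$ and use \eqref{eq:var} and \eqref{eq:mean}. Then apply it with $\Z'=\Z^+$ and use the consistency of $w^+$. This gives
\begin{align}
J(w)-J(\widetilde w)&=\sum_ks_k\norm{\mu_k^+-\mu_k}^2+(\gamma-1)\norm{\widetilde\Z-\Z}^2,\label{eq:half1}\\
J(\widetilde w)-J(w^+)&=\sum_{k,n}\pi_{kn}\big(\norm{z_n^+-\mu_k^+}^2-a_n^+\big)+(\gamma-\gamma^+)\lambda^++(\gamma-1)\norm{\Z^+-\widetilde\Z}^2.\label{eq:half2}
\end{align}
Every term on the right is nonnegative, by the definition of $a_n^+$ and by \eqref{eq:consistent}. The terms add up to $D$. Hence
\begin{equation}\label{eq:Zsteps}
\norm{\widetilde\Z-\Z}+\norm{\Z^+-\widetilde\Z}\le C\sqrt D.
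\end{equation}

\paragraph{Step 3: The distances}
Given $n$, choose $j$ with $\pi_{jn}\ge1/K$. Then $a_n=\norm{z_n-\mu_j}^2$. By \eqref{eq:half1} and \eqref{eq:half2},
\[
\norm{\mu_j^+-\mu_j}^2\le KD,\qquad0\le\norm{z_n^+-\mu_j^+}^2-a_n^+\le KD.
\]
With \eqref{eq:Zsteps} and the boundedness of $D$, this gives $|a_n^+-a_n|\le C\sqrt D$.

\paragraph{Step 4: The centroids}
If $s_k=0$, then $\mu_k$ does not move. Otherwise, \eqref{eq:var}, \eqref{eq:mean} and \eqref{eq:Zsteps} give
\begin{align*}
\norm{\mu_k^+-\mu_k}^2&=\sum_n\frac{\pi_{kn}}{s_k}\big(\norm{\widetilde z_n-\mu_k}^2-\norm{\widetilde z_n-\mu_k^+}^2\big)\\
&\le\sum_n\frac{\pi_{kn}}{s_k}\big(\norm{z_n-\mu_k}^2-\norm{z^+_n-\mu_k^+}^2\big)+C\sqrt D
\le\max_n(a_n-a_n^+)+C\sqrt D.
\end{align*}
The last inequality holds because $\norm{z_n-\mu_k}^2=a_n$ whenever $\pi_{kn}>0$. Step~3 now completes the proof of \eqref{eq:step}. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
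Let $\mathcal S_B$ be the set of consistent states with $\norm{\M}\le B$ and $\gamma\ge\gamma_0$. It is closed because $J$ is continuous and $\Gamma\cap[\gamma_0,\infty)$ is closed. It is bounded by \eqref{eq:coercive}, so it is compact. We first show that a single such set serves for all runs.

\begin{lemma}\label{lem:bounded}
For every $\X$ there are constants $\bar F$ and $B$ with the following property. In every run, $F(\M^{(1)})\le\bar F$. Moreover, after relocating some centroids that have zero mass at all times $t\geq1$, the sequence $(w^{(t)})_{t\ge1}$ is a run contained in $\mathcal S_B$. The relocation changes neither $F(\M^{(t)})$, nor $\Z^{(t)}$, nor $\M^{(t+1)}-\M^{(t)}$ for $t\ge1$.
\end{lemma}
\begin{proof}
Let $\kappa_0=\gamma_0/(\gamma_0-1)$. Comparing $\M^{(1)}$ with the zero matrix in the first centroid step gives
\[
\sum_{k,n}\pi^{(0)}_{kn}\norm{x_n-\mu_k^{(1)}}^2+(\gamma^{(0)}-1)\norm{\widetilde\Z^{(0)}-\X}^2\le\kappa_0\norm{\X}^2.
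\]
By Jensen's inequality, the first sum is at least $\norm{\X-\M^{(1)}\PPi^{(0)}}^2$. Hence
\[
F(\M^{(1)})\le J(\M^{(1)},\PPi^{(0)},\gamma_0)\le\bar F\defeq N\gamma_0r^2+\kappa_0^2\norm{\X}^2.
\]
By these two bounds and \eqref{eq:coercive}, all columns of $\widetilde\Z^{(t)}$ for $t\ge0$, and of $\Z^{(t)}$ for $t\ge1$, have norm at most $R\defeq\norm\X+\sqrt{\bar F/(\gamma_0-1)}$. By \eqref{eq:mean}, a centroid that has once received positive mass has norm at most $R$ at all later times. So $a_n^{(t)}\le4R^2$ for $t\ge1$.

A centroid with $\norm{\mu_k^{(1)}}>3R$ is therefore never a nearest centroid of any $z_n^{(t)}$ with $t\ge1$. It receives no mass and never moves. Replace it by a fixed point of norm $4R$. This preserves $J$, $\Z$ and \eqref{eq:consistent}, so we may take $B=4R\sqrt K$.
\end{proof}

By the lemma, we may assume that $w^{(t)}\in\mathcal S_B$ for $t\ge1$. Let $F_\infty=\lim_tF(\M^{(t)})$ and $E_t=F(\M^{(t)})-F_\infty$. Since $D_t\to0$, \eqref{eq:decrease} shows that every limit point of $(w^{(t)})$ is stationary. Each has value $F_\infty$.

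\paragraph{Step 1: Summability}
This step is the standard \L{}ojasiewicz argument; see \cite{ab}. We use \cite[Theorem 3.1]{bdl}: if $f$ is subanalytic and continuous on its closed domain, and $0\in\partial f(w^\star)$ for the limiting subdifferential, then there are $\theta\in(0,1)$ and $C$ with
\begin{equation}\label{eq:loj}
|f(w)-f(w^\star)|^\theta\le C\dist(0,\partial f(w))\qquad\text{for all }w\text{ near }w^\star.
\end{equation}
Let $f$ equal $J$ on the states with $\gamma\ge\gamma_0$, and $+\infty$ elsewhere. This function is semialgebraic. At a consistent state in its domain, $(\nabla_\M J,0,0)\in\partial f(w)$. Cover the compact set of limit points by finitely many neighborhoods on which \eqref{eq:loj} holds. With \eqref{eq:grad} and \eqref{eq:decrease}, we obtain $\theta\in(\frac12,1)$ such that $E_t^\theta\le C\sqrt{D_t}$ for all large $t$.

If some $E_t$ is zero, then $D_t$ vanishes from that time on. Otherwise, concavity of $y^{1-\theta}$ and convexity of $y^{1-2\theta}$ give, for large $t$,
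\[
E_t^{1-\theta}-E_{t+1}^{1-\theta}\ge(1-\theta)\frac{D_t}{E_t^\theta}\ge c\sqrt{D_t},\qquad
E_{t+1}^{1-2\theta}-E_t^{1-2\theta}\ge(2\theta-1)\frac{D_t}{E_t^{2\theta}}\ge c.
\]
In both cases $\sum_t\sqrt{D_t}<\infty$ and $E_t=O(t^{-\alpha})$ with $\alpha=1/(2\theta-1)>1$. By \eqref{eq:step} and \eqref{eq:Zsteps}, $\Z^{(t)}$ and $\widetilde\Z^{(t)}$ converge to a common limit $\Z^\infty$, each $a_n^{(t)}$ converges to some $a_n^\infty$, and $\M^{(t+1)}-\M^{(t)}\to0$.

\paragraph{Step 2: The centroids converge}
Fix $k$. If $s_k^{(t)}>0$ only finitely often, then $\mu_k^{(t)}$ is eventually constant. Otherwise, let $\mu$ be a limit point of $(\mu_k^{(t)})$. The centroid moves only when it has positive mass. So $\mu$ is the limit of $\mu_k^{(t+1)}$, and hence of $\mu_k^{(t)}$, along times at which $\{n:\pi_{kn}^{(t)}>0\}$ equals a fixed nonempty set $I$. Passing to the limit in \eqref{eq:mean} and \eqref{eq:consistent} gives
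\[
\mu\in\conv\{z_n^\infty:n\in I\},\qquad\norm{z_n^\infty-\mu}^2=a_n^\infty\quad\text{for all }n\in I.
\]
For a given $I$, at most one point has these properties. Indeed, if $\mu\ne\mu'$ both had them, their bisecting hyperplane would contain all $z_n^\infty$ with $n\in I$, and hence $\mu$ itself.

Thus $(\mu_k^{(t)})$ is bounded, has finitely many limit points, and has steps tending to zero. Such a sequence converges. Finally, $F(\M^\infty)=F_\infty$ because the limit states are consistent. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\X$ be as in Theorem~\ref{thm:eb}, and let $\bar F$ and $B$ be as in Lemma~\ref{lem:bounded}. We may assume that $w^{(t)}\in\mathcal S_B$ for $t\ge1$.

\paragraph{Part (i)}
Every $w^\star\in\mathcal S_B$ has a neighborhood in $\mathcal S_B$ on which
\begin{equation}\label{eq:PL}
|J(w)-J(w^\star)|\le C\sigma(w)^2
\end{equation}
for some $C$. If $w^\star$ is stationary, this follows from \eqref{eq:gap} and regularity. If it is not, then $\sigma(w^\star)>0$ and it follows from continuity. Take a finite subcover, and let $\mathcal V$ be the set of values of $J$ at its centers. Then $\dist(J(w),\mathcal V)\le C\sigma(w)^2$ on all of $\mathcal S_B$. Together with \eqref{eq:decrease}, this proves (i) for some $\rho\in(0,1)$ that does not depend on the run.

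\paragraph{Part (ii)}
Letting $t\to\infty$ in (i) shows that $F(\M^\infty)\in\mathcal V$. Choose $\eta>0$ so that distinct elements of $\mathcal V$ differ by at least $2\eta$. If $E_t=F(\M^{(t)})-F(\M^\infty)\le\eta$, then $\dist(F(\M^{(t)}),\mathcal V)=E_t$, and (i) reads $E_{t+1}\le\rho E_t$. Hence $D_t\le E_t=O(\rho^t)$. Summing the step lengths bounded in \eqref{eq:step} gives the rates for $\M^{(t)}$ and $\Z^{(t)}$.

\paragraph{Part (iii)}
Let $\zeta>0$ and $A=2+1/(1-\rho)$. Suppose that $t\ge1$ and $D_t>\zeta$. The interval $I_t=[F(\M^{(t+1)}),F(\M^{(t)})]$ has length $D_t$. By (i), every $y\in I_t$ satisfies $\dist(y,\mathcal V)+\zeta\le AD_t$. Hence
\[
\int_{I_t}\frac{\mathrm dy}{\dist(y,\mathcal V)+\zeta}\ge\frac1A.
\]
The intervals $I_t$ lie in $[0,\bar F]$ and have disjoint interiors. Therefore
\[
\#\{t\ge1:D_t>\zeta\}\le A\sum_{v\in\mathcal V}\int_0^{\bar F}\frac{\mathrm dy}{|y-v|+\zeta}\le2A|\mathcal V|\log(1+\bar F/\zeta).
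\]
Let $C_1\ge1$ be a constant for which \eqref{eq:step} holds. Every $t\ge1$ counted in (iii) has $D_t>\eps^4/C_1^2$. Taking this value of $\zeta$, and adding one for $t=0$, proves the claim. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
Let $B=\norm{\M^\star}+1$ and $E_t=F(\M^{(t)})-F(\M^\star)$. If $(\M^\star,\PPi,\gamma)$ is consistent, then $J(\cdot,\PPi,\gamma)\ge F$ with equality at the local minimizer $\M^\star$. So this state is stationary, and hence regular. By \eqref{eq:gap} and the compactness of $\mathcal S_B$, there is $\delta_1\in(0,1)$ such that
\[
0\le F(\M)-F(\M^\star)\le C\sigma(w)^2\qquad\text{for all }w\in\mathcal S_B\text{ with }\norm{\M-\M^\star}\le\delta_1.
\]
By \eqref{eq:decrease}, there is $\rho\in(0,1)$ with $E_{t+1}\le\rho E_t$ whenever $\norm{\M^{(t)}-\M^\star}\le\delta_1$. If also $E_{t+1}\ge0$, then $D_t\le E_t$, and \eqref{eq:step} gives $\norm{\M^{(t+1)}-\M^{(t)}}\le C_2E_t^{1/4}$ for a constant $C_2$.

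As an infimum of continuous functions, $F$ is upper semicontinuous. So we can choose $\delta\in(0,\delta_1)$ such that $\norm{\M^{(0)}-\M^\star}\le\delta$ implies $\delta+C_2E_0^{1/4}/(1-\rho^{1/4})\le\delta_1$. By induction, as long as $E_t\ge0$, we have $\norm{\M^{(t)}-\M^\star}\le\delta_1$ and $E_t\le\rho^tE_0$. If $E_t$ ever becomes negative, it stays negative, and the claim holds because $E_0\ge0$. \qed

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}
Let $e_1,e_2$ be the standard basis of $\R^2$, and put $Q\defeq p(1+b)=p+1/\kappa=\gamma h^2$.

\paragraph{Step 1: The assignments}
A point $x$ assigned entirely to $\mu$ contributes $\kappa\norm{x-\mu}^2$ to $J$. Suppose instead that $x$ is shared by two centroids $m\pm\ell u$, where $\ell>0$ and $\norm u=1$. If their weighted average is $m+yu$, the contribution is $\kappa\norm{x-m-yu}^2+\ell^2-y^2$. This is minimized at $y=\gamma\ip{x-m}{u}$, provided that $|y|<\ell$. The worst-case point is then equidistant from the two centroids, and the minimum equals
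\begin{equation}\label{eq:soft}
\kappa\big(\norm{x-m}^2+\ell^2/\kappa-\gamma\ip{x-m}{u}^2\big).
\end{equation}

Assign the points $-(2+b)e_1$, $0$ and $(2+b)e_1$ entirely to $\mu_1$, $\mu_2$ and $\mu_3$, respectively. Share $(1,\pm h)$ optimally between $\mu_2$ and $\mu_3$, and $(-1,\pm h)$ between $\mu_1$ and $\mu_2$. At $\M^\star$ the shares are equal, and the worst-case points are $\pm(2+1/p)e_1$, $0$ and $(\pm1,\pm\kappa h)$. Thus $\supp\PPi=\mathcal T(w)$ at $\M^\star$, and by continuity also near $\M^\star$. By \eqref{eq:consistent}, these assignments are optimal. They are the only optimal ones, because $\Z$ is unique by strict convexity in $\M\PPi$, and each $z_n$ has either one nearest centroid or two distinct ones. In particular, (H1)--(H3) hold, and both $F$ and the update map $T:\M^{(t)}\mapsto\M^{(t+1)}$ are analytic near $\M^\star$.

\paragraph{Step 2: The objective}
Define $\nu_\pm\in\R^2$, $\ell_\pm>0$ and unit vectors $u_\pm$ by
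\[
\frac{\mu_2+\mu_3}2=e_1+\nu_+,\quad\frac{\mu_3-\mu_2}2=\ell_+u_+,\qquad
\frac{\mu_1+\mu_2}2=-e_1+\nu_-,\quad\frac{\mu_2-\mu_1}2=\ell_-u_-.
\]
The points at the origin contribute $2p\norm{\mu_2}^2=p\norm{\mu_2+be_1}^2+p\norm{\mu_2-be_1}^2-2pb^2$ to $F/\kappa$. Group the first of these terms with the data in the right half-plane. By \eqref{eq:soft}, and omitting the subscript $+$, this group contributes
\begin{align*}
&2p\norm\nu^2+2p\norm{\ell u-(1+b)e_1}^2+2\norm\nu^2+2h^2+\frac{2\ell^2}\kappa-2\gamma\ip\nu u^2-2\gamma h^2\ip u{e_2}^2\\
&\qquad=2\Big[(p+1)\norm\nu^2-\gamma\ip\nu u^2+Q\big(\ell-\ip u{e_1}\big)^2\Big]+\text{const},
\end{align*}
where we used $\ip u{e_2}^2=1-\ip u{e_1}^2$. The left group is a translate of the right one. Hence
\[
F(\M)-F(\M^\star)=2\kappa\sum_\pm\Big[(p+1)\norm{\nu_\pm}^2-\gamma\ip{\nu_\pm}{u_\pm}^2+Q\big(\ell_\pm-\ip{u_\pm}{e_1}\big)^2\Big].
\]
Since $\ell_\pm u_\pm=e_1\pm(\nu_\pm-\mu_2)$, we have
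\[
\ell_\pm\big(\ell_\pm-\ip{u_\pm}{e_1}\big)=\norm{\mu_2}^2\mp\ip{\mu_2}{e_1}+O(\norm{\nu_\pm}).
\]
Also, $p+1>\gamma$, and $\ell_\pm$ is close to $1$. Therefore, up to positive constant factors near $\M^\star$,
\begin{equation}\label{eq:quartic}
F(\M)-F(\M^\star)\asymp\norm{\nu_+}^2+\norm{\nu_-}^2+\ip{\mu_2}{e_1}^2+\norm{\mu_2}^4.
\end{equation}
The triple $(\nu_+,\nu_-,\mu_2)$ is a linear coordinate system for $\M-\M^\star$. So $F(\M)-F(\M^\star)\ge c_0\norm{\M-\M^\star}^4$ near $\M^\star$ for some $c_0>0$, and $\M^\star$ is a strict local minimizer. By \eqref{eq:quartic}, the kernel of $\nabla^2F(\M^\star)$ is spanned by $\V=[-e_2,\ e_2,\ -e_2]$.

\paragraph{Step 3: Nearby runs converge to $\M^\star$}
We have $T(\M^\star)=\M^\star$. Given a small $\delta>0$, choose $\delta'\in(0,\delta)$ such that $T$ maps the $\delta'$-ball around $\M^\star$ into the $\delta$-ball. By descent and quartic growth, the open set
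\[
\mathcal U=\big\{\M:\norm{\M-\M^\star}<\delta',\ F(\M)-F(\M^\star)<c_0(\delta')^4\big\}
\]
is invariant under $T$. By Theorem~\ref{thm:all}, a run started in $\mathcal U$ converges to a critical point of $F$ in the $\delta$-ball. For small $\delta$, \eqref{eq:loj} applied to $F$ shows that this point has value $F(\M^\star)$. So it equals $\M^\star$.

\paragraph{Step 4: The convergence is slow}
Let $\mathcal G(\M)\succ0$ be the Hessian of the quadratic $J(\cdot,\PPi(\M),\gamma)$, where $\PPi(\M)$ is the optimal assignment. Then $T(\M)=\M-\mathcal G(\M)^{-1}\nabla F(\M)$. With $\mathcal G=\mathcal G(\M^\star)$, it follows that $\mathrm DT(\M^\star)=I-\mathcal G^{-1}\nabla^2F(\M^\star)$. Since $J(\cdot,\PPi^\star,\gamma)$ touches $F$ from above at $\M^\star$, we have $0\preceq\nabla^2F(\M^\star)\preceq\mathcal G$. In the inner product given by $\mathcal G$, the map $\mathrm DT(\M^\star)$ is thus self-adjoint, fixes $\V$, and has norm $q<1$ on $\V^\perp$. We use this inner product from now on.

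Write $\M=\M^\star+\xi\V+\Y$ with $\Y\in\V^\perp$, and let $(\xi^+,\Y^+)$ be the coordinates of $T(\M)$. Reflection in the horizontal axis preserves the dataset, so it commutes with $T$. It fixes $\M^\star$, sends $\V$ to $-\V$ and preserves $\V^\perp$. Hence $\xi^+$ is odd in $\xi$ when $\Y=0$, and its Taylor expansion has no $\xi^2$ term. So for a constant $C_3>0$,
\[
|\xi^+-\xi|\le C_3\big(|\xi|^3+|\xi|\norm\Y+\norm\Y^2\big),\qquad
\norm{\Y^+}\le q\norm\Y+C_3\big(\xi^2+\norm\Y^2\big).
\]
Put $\Lambda=4C_3/(1-q)$, and consider the nonempty open set $\mathcal U'=\{\M\in\mathcal U:\norm\Y<\Lambda\xi^2\}$. If $\delta$ is small enough, then on $\mathcal U'$ we have, for a constant $C_4$,
\[
|\xi^+|\ge|\xi|(1-C_4\xi^2)>0,\qquad
\norm{\Y^+}\le(q\Lambda+2C_3)\xi^2=\frac{1+q}2\Lambda\xi^2<\Lambda(\xi^+)^2.
\]
Thus $\mathcal U'$ is invariant, and $\xi_{t+1}^{-2}\le\xi_t^{-2}+C$ along every run started in it. This gives $|\xi_t|\ge ct^{-1/2}$ for $t\ge1$, which is the first bound of the theorem. The second follows from quartic growth. \qed

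\end{document}
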